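# Universal Facility Location with Few Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

In universal facility location, every client is assigned to a facility before it is known which clients will need service. We ask what is gained if each of the $n$ clients may instead name $t$ facilities in advance and use one of them once the active clients are known. We compare the resulting cost with the unrestricted optimum, over all sets of active clients.

For every fixed $t$, we show that the best ratio achievable on all metric instances is $\Theta(n^{1/(2t)})$. When the opening costs are equal it is $\Theta(n^{1/(2t+1)})$. When, in addition, the metric is Euclidean of fixed dimension $D$, it is $\Theta(n^{1/(2t+1+t/D)})$. The case $t=1$ gives tight bounds for the problem of Jia, Lin, Noubir, Rajaraman, and Sundaram, who proved a lower bound of $\Omega(n^{1/6})$. For $\log^4 n\le t\le n$, the best ratio is $\Theta(\log n/\log t)$. All upper bounds are attained by deterministic polynomial-time algorithms. In contrast, universal set cover retains its $\Omega(\sqrt n)$ lower bound even with polynomially many choices.

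## 1 Introduction

Consider a wholesaler who supplies shops from several depots. A depot has to be staffed on any day on which it ships an order, and the set of shops placing orders changes daily. If each shop has a standing arrangement with one depot, the wholesaler faces a dilemma. Using nearby depots is wasteful on quiet days, when many depots open for one order each. Using a central depot is wasteful on busy days, when many orders travel a long way. How much would it help to give each shop a second depot?

A similar question arises for devices that upload data to gateways. Waking a gateway is expensive, and a device can use only the few gateways whose keys were installed on it at deployment. A controller may decide which of these it uses on a given day, but it cannot add new ones.

In both examples, a short list of options is fixed for every client, and the lists must contain a good solution for every possible demand. With lists of length one, this is the universal facility location problem of Jia et al. [10, Section 7]. We study how the guarantee depends on the length of the lists.

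### 1.1 Our results

Let $n$ be the number of clients and $t$ the maximum length of a list. The *stretch* of the lists is the largest ratio, over sets of clients, between the cheapest solution that respects the lists and the cheapest solution overall. Opening costs are *uniform* if they are all equal.

- For every fixed $t$ and $D$, we determine the optimal worst-case stretch up to a constant factor in three settings (Section 4).

| Setting | $t=1$ | $t=2$ | fixed $t$ |
|---|---|---|---|
| any metric, any costs | $\Theta(n^{1/2})$ | $\Theta(n^{1/4})$ | $\Theta(n^{1/(2t)})$ |
| any metric, uniform costs | $\Theta(n^{1/3})$ | $\Theta(n^{1/5})$ | $\Theta(n^{1/(2t+1)})$ |
| $\mathbb R^D$, uniform costs | $\Theta(n^{D/(3D+1)})$ | $\Theta(n^{D/(5D+2)})$ | $\Theta(n^{1/(2t+1+t/D)})$ |

- The lower bound in the first row holds on the line. The bounds in the first two rows remain valid for growing $t$, up to factors polynomial in $t$. Consequently, $\Theta(\log n/\log\log n)$ choices are necessary and sufficient for polylogarithmic stretch.

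- For $\log^4 n\le t\le n$, the optimal worst-case stretch is $\Theta(\log n/\log t)$, and constant stretch requires $t=n^{\Omega(1)}$ (Section 5). The upper bound holds for all metrics and costs. The lower bound holds on the line with uniform costs.

- These improvements depend on the metric structure. For unweighted set cover, stretch $\Omega(\sqrt n)$ is unavoidable whenever $t=n^{O(1)}$ (Section 6).

Our main algorithm gives each client one option for each of $t$ geometrically increasing multiples of the opening costs. Two separate arguments limit the number of facilities that a set of clients can open. Facilities responsible for small regions are charged to disjoint populations of clients, whether active or not. Facilities responsible for large regions are few because the regions come from sparse partitions.

### 1.2 Related work

Jia et al. [10] introduced a framework for universal approximation. In the full version of their paper, they define universal facility location and prove an $\Omega(n^{1/6})$ lower bound with uniform costs. They state no upper bound. However, their set cover theorem, applied to the exponentially many stars of an instance, shows that stretch $O(\sqrt{n\log n})$ is achievable. Ezra et al. [6] use that theorem for general subadditive costs and obtain $O(\sqrt n)$ for two special classes. We know of no better published bound for facility location, and of no earlier study of the case $t>1$.

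Several papers fix an assignment in advance but evaluate it differently. The active clients are random in [1, 9], and the objective in [5] is the cost of the worst scenario. Universal clustering [8] fixes the centers and measures regret. Polynomial ratios also occur for facility location under local differential privacy [3], where the algorithm receives noisy information about the active clients. The benefit of a few prearranged options is a classical theme in manufacturing [11].

We use several known ideas. Our radii are a variant of those of Mettu and Plaxton [12]. Our partitions are those of [10], built from the covers of Awerbuch and Peleg [2]. Such partitions were applied to streaming facility location in [4]. The algorithm of Section 5 uses the landmark hierarchy of Thorup and Zwick [13, 14], and the lower bound there adapts the nested demands used by Fotakis for online facility location [7]. For $t=1$, Theorem 2 is a metric version of a familiar rent-or-buy example; compare [1, Theorem 10].

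## 2 A framework for universal solutions with choices

An instance of facility location consists of a set $C$ of $n\ge2$ clients and a finite set $F$ of facilities, located in a metric space with distance $d$. Facility $i$ has an opening cost $f_i>0$. For $S\subseteq C$, an assignment $\pi:S\to F$ costs
$$\sum_{i\in\pi(S)}f_i+\sum_{j\in S}d(j,\pi(j)),$$
and $\mathrm{Opt}(S)$ denotes the minimum cost of an assignment.

**Definition 1 ($t$-UFL)** *A $t$-list system $L$ gives each client $j$ a nonempty set $L(j)$ of at most $t$ facilities. Let $\mathrm{Cost}_L(S)$ be the minimum cost of an assignment of $S$ with $\pi(j)\in L(j)$ for all $j\in S$. The* stretch *of $L$ is*
$$\max_{\emptyset\ne S\subseteq C}\frac{\mathrm{Cost}_L(S)}{\mathrm{Opt}(S)}.$$

For $t=1$ this is Definition 5 of [10]. Our upper bounds do not depend on $|F|$.

Our lower bounds place several clients at one point. An arbitrarily small perturbation separates them and changes the stretch arbitrarily little. Adding clients cannot decrease the optimal stretch, so it suffices to construct instances with at most $n$ clients. Stretch is always at least 1, which covers the cases in which a rounded parameter below is zero. We write $\log$ for $\log_2$.

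A *star* is a pair $(i,S)$ with $i\in F$ and $\emptyset\neq S\subseteq C$. Its cost is $f_i+\sum_{j\in S}d(i,j)$.

**Lemma 1** *If $\mathrm{Cost}_L(S)\le Kc$ for every star $(i,S)$, where $c$ is the cost of the star, then $L$ has stretch at most $K$.*

**Proof:** An optimal assignment splits into stars whose costs add up to the optimum. Replace each star by an assignment that respects $L$. The union of these assignments costs at most the sum of their costs. □

Both of our upper bound proofs give an explicit assignment for each star. Starting from a constant-factor approximate solution for $S$ [12], one can therefore also select from the lists in polynomial time, losing only a constant factor.

## 3 Sparse partitions

We need partitions of the clients at many scales, with a bound on the total number of parts met across a range of scales.

**Definition 2** *Let $\alpha\ge8$ and $\gamma,\sigma\ge1$. An $(\alpha,\gamma,\sigma,M)$-family consists of partitions $\mathcal P_e$ of $C$, for $e\in\mathbb Z$, with the following properties.*

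1. *Every part of $\mathcal P_e$ has diameter at most $\sigma\alpha2^e$.*
2. *Let $U>0$. For each $e$ with $U/(\alpha\gamma)<2^e<3U$, let $X_e\subseteq C$ have diameter at most $U+2^{e+2}$. Then the number of parts of $\mathcal P_e$ that meet $X_e$, summed over these $e$, is at most $M$.*

In both constructions below, each partition is computable in polynomial time.

### 3.1 General metric spaces

Awerbuch and Peleg [2, Theorem 3.1] prove the following. Given an $n$-point metric, a radius $r$, and an integer $\kappa\ge1$, one can compute a collection of sets of diameter $O(\kappa r)$ such that every ball of radius $r$ lies in one of the sets and every point lies in $O(\kappa n^{1/\kappa})$ of them.

**Lemma 2** *If $\alpha\ge8$ and $n\le\alpha^{2t+1}$, then every instance has an $(\alpha,1,O(t),O(t\alpha))$-family.*

**Proof:** Apply the result above to $C$ with $\kappa=4t+2$ and $r=2\alpha2^e$. As in [10, Lemma 1], assign each client to a set containing its ball of radius $r$. Clients assigned to the same set form a part of $\mathcal P_e$. The parts have diameter $O(t)\alpha2^e$.

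If $2^e>U/\alpha$, then $X_e$ has diameter at most $(\alpha+4)2^e\le r$. Any fixed member of $X_e$ then belongs to every set to which a member of $X_e$ is assigned. Thus $X_e$ meets $O(\kappa n^{1/\kappa})=O(t\sqrt\alpha)$ parts. There are at most $\log(3\alpha)+1=O(\sqrt\alpha)$ relevant values of $e$. □

### 3.2 Euclidean spaces

**Lemma 3** *If $\gamma\ge8$ and $\alpha=\gamma^D$, then every instance in $\mathbb R^D$ has an $(\alpha,\gamma,\sqrt D,O_D(\alpha))$-family.*

**Proof:** Obtain $\mathcal P_e$ from a grid of half-open cubes of side $\alpha2^e$. Put $x_e=U/(\alpha2^e)$. The set $X_e$ meets at most $(x_e+3)^D\le2^D(x_e^D+3^D)$ cubes. Over the relevant range, the numbers $x_e$ are less than $\gamma$ and halve at each step. The sum is therefore at most
$$2^D\bigl(2\gamma^D+3^D(\log(3\alpha\gamma)+1)\bigr)=O_D(\alpha).\qquad\square$$

## 4 Universal facility location with few choices

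We present the algorithm in Section 4.1 and the matching lower bounds in Section 4.2.

### 4.1 Lists with small stretch

Fix an $(\alpha,\gamma,\sigma,M)$-family and put $\beta=\alpha^2\gamma$. Let $N(x,r)$ be the number of clients in $C$ at distance at most $r$ from $x$. For a level $k\ge0$, a facility $i$, and a client $j$, define
$$T_k(i)=\min\{r>0:\ rN(i,r)\ge\beta^kf_i\},\qquad R_k(j)=\min_{i\in F}\bigl(d(j,i)+T_k(i)\bigr).$$
The first minimum exists because $rN(i,r)$ is nondecreasing, right-continuous, unbounded, and zero at $r=0$.

---

**Algorithm 1** LIST-ALG

For each level $k=0,\dots,t-1$:

1. *Classes.* Let $C_{k,e}=\{j\in C:2^{e-1}<R_k(j)\le2^e\}$.
2. *Leaders.* In each nonempty class $C_{k,e}$, choose a maximal set of clients with pairwise distances greater than $2^{e+1}$, and call them leaders. Give each client of the class a leader of that class within distance $2^{e+1}$.
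3. *Groups.* The leaders of $C_{k,e}$ that lie in one part of $\mathcal P_e$ form a group. A facility is *eligible* for the group if it is within distance $\alpha2^e$ of some member. The group selects a cheapest eligible facility.
4. *Options.* Let $p_k(j)$ be the facility selected by the group of $j$'s leader.

*Output:* $L(j)=\{p_0(j),\dots,p_{t-1}(j)\}$ for every client $j$.

---

**Theorem 1** *Suppose that an $(\alpha,\gamma,\sigma,M)$-family is given, and that either*

*(A) $\gamma=1$ and $n\le\beta^t$, or*

*(B) the opening costs are uniform and $n\le\alpha\beta^t$.*

*Then* LIST-ALG *returns a $t$-list system with stretch $O(\sigma\alpha+t(\alpha+M))$.*

Each level has at most $n$ nonempty classes. With the families of Section 3, the running time is thus polynomial in $t$ and the input size. We begin the analysis with a single option.

**Lemma 4** *Let $j\in C_{k,e}$ have leader $z$. Then $p_k(j)$ is well defined, and*
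$$d(j,p_k(j))\le6\sigma\alpha R_k(j),\qquad f_{p_k(j)}\le\frac{2^eN(z,2^e)}{\beta^k}.$$

**Proof:** Let the facility $w$ attain the minimum in $R_k(z)$, so that $d(z,w)+T_k(w)\le2^e$. Then $w$ is eligible for the group of $z$. The ball of radius $T_k(w)$ around $w$ lies in the ball of radius $2^e$ around $z$. Hence
$$\beta^kf_{p_k(j)}\le\beta^kf_w\le T_k(w)\,N(w,T_k(w))\le2^eN(z,2^e).$$
To bound the distance, go from $j$ to $z$, then to a member of the group within $\alpha2^e$ of $p_k(j)$, and then to $p_k(j)$. The total is at most $(2+\sigma\alpha+\alpha)2^e\le3\sigma\alpha2^e\le6\sigma\alpha R_k(j)$. □

The next lemma bounds the opening cost incurred at one level by clients near a given facility.

**Lemma 5** *Assume that $\gamma=1$ or that the costs are uniform. Let $i\in F$ and $U>0$, and let $N^\circ$ be the number of clients at distance less than $U$ from $i$. Let $X$ be a set of clients such that $d(i,j)<U/2$ and $R_k(j)<3U/2$ for all $j\in X$. Then the total opening cost of the facilities in $p_k(X)$ is at most*
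$$\frac{2UN^\circ}{\alpha\gamma\beta^k}+Mf_i.$$

**Proof:** If $X$ meets $C_{k,e}$, then $2^e<3U$. Let $X_e$ be the set of leaders of the clients in $X\cap C_{k,e}$. Every $z\in X_e$ satisfies
$$d(i,z)<U/2+2^{e+1}.\tag{1}$$

First consider a class with $2^e\le U/(\alpha\gamma)$. The balls of radius $2^e$ around the members of $X_e$ are pairwise disjoint. By (1) and $\alpha\gamma\ge8$, all their points are at distance less than $U/2+3U/8<U$ from $i$. By Lemma 4, the facilities used by this class cost at most $2^eN^\circ/\beta^k$. Summing the geometric series over all such $e$ gives the first term.

Now consider the classes with $U/(\alpha\gamma)<2^e<3U$. By (1), $X_e$ has diameter at most $U+2^{e+2}$. By Definition 2, these classes use at most $M$ groups altogether.

We claim that each of these groups selects a facility of cost at most $f_i$. This is immediate for uniform costs. If $\gamma=1$, then $U<\alpha2^e$, and (1) gives $d(i,z)<(\alpha/2+2)2^e\le\alpha2^e$ for all $z\in X_e$. So $i$ is eligible for each of the groups, which proves the claim. □

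**Proof of Theorem 1:** By Lemma 1, it suffices to consider a star $(i,S)$. Let $c$ be its cost, let $s=|S|$, and put
$$\rho_j=d(i,j)+2c/s\qquad(j\in S).$$
Then $\sum_{j\in S}\rho_j\le3c$. At least $s/2$ clients of $S$ lie within distance $2c/s$ of $i$, so $(2c/s)N(i,2c/s)\ge c\ge f_i$. Hence $T_0(i)\le2c/s\le\rho_j$.

Let $k(j)$ be the largest $k\le t-1$ with $T_k(i)\le2\rho_j$, and assign $j$ to $p_{k(j)}(j)$. We have
$$R_{k(j)}(j)\le d(i,j)+T_{k(j)}(i)\le3\rho_j.\tag{2}$$
By Lemma 4, the total connection cost is at most $18\sigma\alpha\sum_j\rho_j\le54\sigma\alpha c$.

We bound the opening cost separately for each set $S_k=\{j\in S:k(j)=k\}$. By (2), Lemma 5 applies to any subset of $S_k$ on which $\rho_j<U/2$. We use the identity $\beta/(\alpha\gamma)=\alpha$ throughout.

*Levels $k<t-1$.* Take $U=T_{k+1}(i)$. By the choice of $k(j)$, we have $\rho_j<U/2$ on $S_k$. Also $rN(i,r)<\beta^{k+1}f_i$ for every $r<U$. Letting $r$ increase to $U$ gives $UN^\circ\le\beta^{k+1}f_i$. By Lemma 5, the opening cost is at most $(2\alpha+M)f_i$.

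*Level $t-1$ under (A).* Take $U=8c$. Then $\rho_j\le3c<U/2$ and $UN^\circ\le8c\beta^t$. The opening cost is at most $16\alpha c+Mf_i$.

*Level $t-1$ under (B).* At most $3\alpha$ clients have $\rho_j\ge c/\alpha$. Since costs are uniform, their facilities cost at most $3\alpha f_i$ in total. For the other clients take $U=2c/\alpha$. Then $\rho_j<U/2$ and $UN^\circ\le2c\beta^t$, so their facilities cost at most $4\alpha c+Mf_i$.

Since $f_i\le c$, the total opening cost is $O(t(\alpha+M))\,c$. □

We now insert the families of Section 3.

**Corollary 1** *Every instance has a $t$-list system with stretch $O(t^2n^{1/(2t)})$. Every instance with uniform costs has one with stretch $O(t^2n^{1/(2t+1)})$.*

**Proof:** Take $\gamma=1$ and use Lemma 2. For the first claim, apply (A) with $\alpha=\max\{8,\lceil n^{1/(2t)}\rceil\}$. For the second, apply (B) with $\alpha=\max\{8,\lceil n^{1/(2t+1)}\rceil\}$. □

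**Corollary 2** *Every instance in $\mathbb R^D$ with uniform costs has a $t$-list system with stretch $O_D(t\,n^{1/(2t+1+t/D)})$.*

**Proof:** Take $\gamma=\max\{8,\lceil n^{1/((2t+1)D+t)}\rceil\}$ and $\alpha=\gamma^D$. Then $\alpha\beta^t=\gamma^{(2t+1)D+t}\ge n$. Use Lemma 3 and (B). □

### 4.2 Lower bounds for few choices

Both constructions offer each client $t+1$ kinds of facility, so every list omits one kind. We then choose a demand for which the omitted kind is essential.

**Theorem 2** *For all $n$ and $t$, there is an instance on the line, with nonuniform costs, on which every $t$-list system has stretch $\Omega(n^{1/(2t)})$. The implied constant is absolute.*

**Proof:** Let $a=\lfloor(n/(t+1))^{1/(2t)}\rfloor$, and put $(t+1)a^{2t}$ clients at the origin. For $k=0,\dots,t$, put facility $k$ at the point $a^{-k}$, with opening cost $a^k$.

Some facility $k$ is omitted by at least $a^{2t}$ clients. Let $S$ consist of $a^{2k}$ of them. Opening facility $k$ shows that $\mathrm{Opt}(S)\le2a^k$.

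An assignment that respects the lists either opens a facility of index greater than $k$, or sends every client a distance of at least $a^{1-k}$. In both cases it costs at least $a^{k+1}$. The stretch is therefore at least $a/2$. The theorem follows because $(t+1)^{1/(2t)}\le\sqrt2$. □

In particular, polylogarithmic stretch requires $t=\Omega(\log n/\log\log n)$. By Corollary 1, $t=O(\log n/\log\log n)$ suffices.

**Theorem 3** *For all $n$ and $t$, there is an instance with uniform costs on which every $t$-list system has stretch $\Omega(n^{1/(2t+1)}/\sqrt t)$. For fixed $t$ and $D$, there is an instance in $\mathbb R^D$ with uniform costs on which every $t$-list system has stretch $\Omega(n^{1/(2t+1+t/D)})$.*

**Proof:** Let $b$ be a positive integer, and put $\tau=2(t+1)$ and $a=\tau b$. For a positive integer $h$ specified below, put $s_k=b(hb)^k$. Take a complete $a$-ary tree of depth $t$. At each leaf place a facility of cost 1 and $\tau s_t$ clients.

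We choose the metric so that distinct leaves $x,y$ whose lowest common ancestor has depth $k$ satisfy
$$\frac1{hs_k}\le d(x,y)\le\frac{\Delta}{s_k}.\tag{3}$$
For the first claim, take $h=\Delta=1$. Then (3) defines an ultrametric.

For the second claim, take $g=\lceil a^{1/D}\rceil$, $h=2g$, and $\Delta=\sqrt D$. Represent each node of depth $k$ by a cube of side $1/s_k$. If $k<t$, divide this cube into $g^D$ equal subcubes and center the cubes of the children in distinct subcubes. Since $1/s_{k+1}\le1/(2gs_k)$, the children's cubes are at least $1/(2gs_k)$ apart. Placing each leaf at the center of its cube gives (3).

Fix a $t$-list system. The *type* of a facility for a client is the depth of the lowest common ancestor of their leaves. There are $t+1$ types, so some type $k$ is absent from the lists of at least a $2/\tau$ fraction of the clients. Call these clients *deficient*. Choose a node $u$ of depth $k$ below which at least a $2/\tau$ fraction of the clients are deficient.

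By (3), any facility of type less than $k$ is at distance at least
$$\frac1{hs_{k-1}}=\frac b{s_k}\tag{4}$$
from the client. For $k=0$ there are no such facilities.

If $k=t$, let $S$ consist of $s_t$ deficient clients at the leaf $u$. Then $\mathrm{Opt}(S)=1$, whereas $\mathrm{Cost}_L(S)\ge b$ by (4).

Suppose that $k<t$. Call a child of $u$ *good* if at least a $1/\tau$ fraction of its clients are deficient. If $x$ is the fraction of children that are good, then $2/\tau\le x+1/\tau$. So there are at least $b$ good children, and each has at least $s_t$ deficient clients. Choose $b$ good children, and form $S$ by taking $s_k/b$ deficient clients from each. Opening one facility below $u$ gives $\mathrm{Opt}(S)\le1+\Delta$.

Consider an assignment of $S$ that respects the lists. If it opens facilities below at least half of the chosen children, it costs at least $b/2$. Otherwise, at least $s_k/2$ clients use a facility outside the subtree of their own child. These clients are deficient, so their facilities have type less than $k$. By (4), the cost is again at least $b/2$.

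Thus the stretch is at least $b/(2+2\Delta)$, and the number of clients is $\tau^{t+1}h^tb^{2t+1}$. Choose $b$ as large as possible subject to this number being at most $n$. For $h=1$, the first claim follows from $\tau^{(t+1)/(2t+1)}=O(\sqrt t)$. In the Euclidean case $h\le4(\tau b)^{1/D}$, so there are $O_{t,D}(b^{2t+1+t/D})$ clients, which gives the second claim. □

## 5 Universal facility location with many choices

Once $t\ge\log n$, the powers of $n$ in Section 4 are bounded. We show that the optimal stretch nevertheless decreases only slowly from then on.

### 5.1 Lists from landmarks

The algorithm uses the clients themselves as landmarks. For a client $w$ and $0\le\ell\le\lceil\log n\rceil$, let $\phi_\ell(w)$ be a facility $i$ minimizing $f_i+2^\ell d(w,i)$.

---

**Algorithm 2** LANDMARK-ALG

*Input:* An instance and an integer $\kappa\ge1$.

1. *Initialization.* Put $q=\lceil n^{1/\kappa}(1+\ln n)\rceil$ and $A_0=C$.
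2. *Landmarks.* For $h=0,1,\dots$, let $Q_h(j)$ consist of the $\min\{q,|A_h|\}$ members of $A_h$ nearest to client $j$. If $|A_h|\le q$, go to the output step. Otherwise choose greedily a set $A_{h+1}\subseteq A_h$ that meets every $Q_h(j)$.
3. *Output.* Let $L(j)$ consist of all $\phi_\ell(w)$ with $w\in\bigcup_hQ_h(j)$ and $0\le\ell\le\lceil\log n\rceil$.

---

**Theorem 4** *On every instance,* LANDMARK-ALG *runs in polynomial time and returns lists of length $O(\kappa n^{1/\kappa}\log^2n)$ with stretch at most $12\kappa$.*

**Proof:** By averaging, each greedy step meets at least a $q/|A_h|$ fraction of the sets not yet met. Hence
$$|A_{h+1}|\le\frac{|A_h|}q\ln n+1\le\frac{|A_h|}{q}(1+\ln n)\le|A_h|\,n^{-1/\kappa}.$$
So there are at most $\kappa$ levels, which gives the bounds on time and list length.

Fix a star $(i,S)$, and let $v\in S$ be nearest to $i$. Then $d(v,j)\le2d(i,j)$ for all $j\in S$. Let $w_h$ be a member of $A_h$ nearest to $v$, with $w_0=v$. For $j\in S$, let $h(j)$ be the least $h$ with $w_h\in Q_h(j)$. It exists because $Q_h(j)=A_h$ at the last level.

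For $h<h(j)$, we have $w_h\notin Q_h(j)$, while $A_{h+1}$ meets $Q_h(j)$. So $A_{h+1}$ has a member within distance $d(j,w_h)$ of $j$, and
$$d(v,w_{h+1})\le d(v,j)+d(j,w_h)\le2d(v,j)+d(v,w_h).$$
It follows that
$$d(j,w_{h(j)})\le(2\kappa-1)\,d(v,j)\le(4\kappa-2)\,d(i,j).\tag{5}$$

For each nonempty set $S_h=\{j\in S:h(j)=h\}$, choose $\ell$ with $|S_h|\le2^\ell<2|S_h|$. Assign all of $S_h$ to $\phi=\phi_\ell(w_h)$, which is on each of their lists. The cost is at most
$$
\begin{aligned}
f_\phi+2^\ell d(w_h,\phi)+\sum_{j\in S_h}d(j,w_h)
&\le f_i+2^\ell d(w_h,i)+\sum_{j\in S_h}d(j,w_h)\\
&\le f_i+\sum_{j\in S_h}\bigl(3d(j,w_h)+2d(i,j)\bigr)\\
&\le f_i+12\kappa\sum_{j\in S_h}d(i,j),
\end{aligned}
$$
where the last step uses (5). Sum over the at most $\kappa$ values of $h$ and apply Lemma 1. □

### 5.2 A lower bound for many choices

**Theorem 5** *For all $n$ and $t$, there is an instance on the line, with uniform costs, on which every $t$-list system has stretch at least $H/2$, where*
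$$H=\left\lfloor\frac{\log n}{\log(16t^2\log n)}\right\rfloor.$$

**Proof:** Assume $H\ge1$. Put $a=2t$, $s_k=(4aH)^k$, and $\ell_k=1/(Hs_k)$. We construct an $a$-ary tree of nested intervals, of depth $H$. An interval of depth $k$ has length $\ell_k$. If $k<H$, divide it into $a$ equal pieces and center one child in each piece.

Siblings of depth $k$ are at least $(4H-1)\ell_k$ apart. Consequently any two distinct intervals of depth $k$ are at least $2H\ell_k$ apart.

Place a facility of cost 1 at the center of every interval of depth $H$. For $k<H$, give every interval of depth $k$ its own $s_k$ clients, located at its center. The number of clients is at most $(4a^2H)^H=(16t^2H)^H\le n$.

Fix a $t$-list system. We choose a path $u_0,\dots,u_H$, starting at the root. The lists of the clients of $u_k$ have at most $ts_k$ entries in total. Hence $u_k$ has a child in which at most $ts_k/a=s_k/2$ of these clients list a facility. Let $u_{k+1}$ be such a child.

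Let $S$ consist of the clients of $u_0,\dots,u_{H-1}$. Opening the facility in $u_H$ gives
$$\mathrm{Opt}(S)\le1+\sum_{k<H}s_k\ell_k=2.$$

Now consider an assignment that respects the lists, and fix $k<H$. If it opens a facility in $u_k\setminus u_{k+1}$, it pays 1 for that facility. Otherwise at least $s_k/2$ clients of $u_k$ are served outside $u_k$, and they pay at least $(s_k/2)(2H\ell_k)=1$ in total. These payments are disjoint for different $k$, so $\mathrm{Cost}_L(S)\ge H$. □

**Corollary 3** *For $\log^4n\le t\le n$ and $t\geq 2$, the optimal worst-case stretch of $t$-list systems is $\Theta(\log n/\log t)$.*

**Proof:** The lower bound follows from Theorem 5. For the upper bound, take $\kappa=\lceil8\log n/\log t\rceil$ in Theorem 4. The lists have length $O(t^{1/8}\log^3n)=O(t^{7/8})$, which is at most $t$ once $n$ exceeds an absolute constant. For smaller $n$, Corollary 1 with one choice gives constant stretch. □

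## 6 Universal set cover with choices

The same question can be asked for set cover. Each element lists at most $t$ sets that contain it, and each active element must be covered by a set on its own list. Raising the degree in the polynomial construction of [10, Theorem 7] shows that choices are of little help here.

**Theorem 6** *For all $t$ and all sufficiently large $n$, there is an unweighted set cover instance with $n$ elements on which all lists of length at most $t$ have stretch*
$$\Omega\!\left(\frac{\sqrt n}{1+\log t/\log n}\right).$$

**Proof:** Choose a prime $q$ with $\sqrt n/2\le q\le\sqrt n$, and put $r=2+\lfloor\log_qt\rfloor$. We prove a lower bound of $q/r$, so we may assume $r<q$.

Take the elements of $\mathbb Z_q^2$, and take as sets the graphs of all polynomials of degree at most $r$. Put any remaining elements in one additional set. There are $q^{r+1}>tq^2$ graphs, so some graph $S$ appears on no list. Its optimum is 1. It has $q$ elements and meets every other set in at most $r$ of them, so covering it from the lists requires at least $q/r$ sets. □

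## 7 Open Problems

We have determined the optimal stretch for every fixed number of choices and for $\log^4n\le t\le n$. Several questions remain.

- *The intermediate range:* For growing $t$ below $\log^4n$, our bounds are not tight up to a constant. Do $O(\log n)$ choices suffice for stretch $O(\log n/\log\log n)$?
- *Local selection:* Our rule for selecting from the lists uses an approximate solution for the active clients. Can the same bounds be achieved if a client learns only how many active clients list each of its facilities?
- *Individual instances:* How well can the best stretch of a given instance be approximated in polynomial time?
- *Capacities:* How does the trade-off change when each facility can serve only a limited number of clients?

## References

[1] M. Adamczyk, F. Grandoni, S. Leonardi, and M. Włodarczyk. When the optimum is also blind: a new perspective on universal optimization. In *ICALP*, 2017. arXiv:1707.01702.

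[2] B. Awerbuch and D. Peleg. Sparse partitions. In *FOCS*, pages 503–513, 1990.

[3] V. Cohen-Addad, Y. Esencayi, C. Fan, M. Gaboardi, S. Li, and D. Wang. On facility location problem in the local differential privacy model. In *AISTATS*, 2022.

[4] A. Czumaj, A. Filtser, S. H.-C. Jiang, R. Krauthgamer, P. Veselý, and M. Yang. Streaming facility location in high dimension via geometric hashing. arXiv:2204.02095.

[5] O. El Housni, V. Goyal, and D. Shmoys. On the power of static assignment policies for robust facility location problems. In *IPCO*, 2021.

[6] T. Ezra, S. Leonardi, M. Pawłowski, M. Russo, and S. W. Umboh. Universal optimization for non-clairvoyant subadditive joint replenishment. In *APPROX*, 2024.

[7] D. Fotakis. On the competitive ratio for online facility location. *Algorithmica*, 50:1–57, 2008.

[8] A. Ganesh, B. M. Maggs, and D. Panigrahi. Universal algorithms for clustering problems. In *ICALP*, 2021.

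[9] F. Grandoni, A. Gupta, S. Leonardi, P. Miettinen, P. Sankowski, and M. Singh. Set covering with our eyes closed. In *FOCS*, pages 347–356, 2008.

[10] L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. Full version, July 2009. Preliminary version in *STOC*, 2005.

[11] W. C. Jordan and S. C. Graves. Principles on the benefits of manufacturing process flexibility. *Management Science*, 41:577–594, 1995.

[12] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32:816–832, 2003.

[13] M. Thorup and U. Zwick. Compact routing schemes. In *SPAA*, pages 1–10, 2001.

[14] M. Thorup and U. Zwick. Approximate distance oracles. *Journal of the ACM*, 52:1–24, 2005.
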